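# Asymptotic distribution of the change-point mle for a Gaussian mean shift: a disproof and a corrected formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fotopoulos, Jandhyala and Khapalova (2010) stated an exact formula for the limiting distribution of the change-point mle when the mean of an independent Gaussian sequence shifts by a known amount. That theorem is false, so no proof of it, simpler or otherwise, can be given. We show that for every size of change the formula strictly exceeds the true probability at every nonzero integer, and we find its total error exactly. We also prove a correct formula under the same hypotheses. It is a single integral of terms computed from the normal distribution function, and its proof needs only time reversal, the logarithm of a power series and Parseval's identity. Both results cover multivariate observations.

## 1. Introduction

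An interval estimate for the time of an abrupt change can be built around the maximum likelihood estimate (mle), once the distribution of the estimation error is known. Hinkley (1970) identified the limit of this error as the location of the maximum of a two-sided random walk. Its distribution involves that of the overall maximum $M$ of a one-sided walk, which is seldom elementary. Jandhyala and Fotopoulos (1999) therefore developed bounds and two approximations. Fotopoulos, Jandhyala and Khapalova (2010), cited below as FJK, asserted in their Theorem 3.1 that the second approximation is exact for Gaussian data.

That assertion is incorrect. Lemma 1 of FJK applies the distribution of the maximum of Brownian motion to a discrete-time walk, and the remark following it takes $P(M\ge x)=P(M>0)e^{-x}$ for $x>0$. We show that the left side is always strictly larger. The error carries through to the theorem, whose proposed probabilities add to more than one. In place of a simpler proof, this article therefore gives a disproof and a short proof of a corrected theorem. We are not aware of an earlier correction.

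The tools are classical. The random walk representation is due to Hinkley (1970), and Theorem 2.1 below is essentially Theorem 2 of Jandhyala and Fotopoulos (1999). Lemma 1 is the identity of Spitzer (1956) and Baxter (1958), proved by the standard factorization argument [see Wendel (1958) and Feller (1971), Chapters XII and XVIII]. FJK use the resulting recursion at two real arguments, whereas we need it along a complex line. Lemma 2 combines the iteration behind the exponential queueing bounds of Kingman (1970) with the sign-change property of the normal kernel [Karlin (1968)]. Related bounds appear in Ross (1974), and moments of $M$ for the Gaussian walk are treated by Janssen and van Leeuwaarden (2007). Everything we need from these sources is proved here.

Section 2 reduces the problem to a random walk. Section 3 states the two main theorems, whose proofs are in Appendices A and B. Section 4 examines the size of the error in the published formula, and Section 5 contains closing remarks.

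## 2. Distribution of the mle

Let $Y_1,\ldots,Y_n$ be independent. The first $\tau_n$ have the $N(\mu_1,\sigma^2)$ density $f_1$, and the others have the $N(\mu_2,\sigma^2)$ density $f_2$. Only $\tau_n$ is unknown, and $\eta=|\mu_1-\mu_2|/\sigma>0$. The mle $\hat\tau_n$ maximizes $\sum_{i\le j}\log\{f_1(Y_i)/f_2(Y_i)\}$ over $1\le j\le n-1$.

Each step away from $\tau_n$, in either direction, adds an independent $N(-\eta^2/2,\eta^2)$ variable to this sum. Write $F$ for that distribution and $f$ for its density. Let $S_m=X_1+\cdots+X_m$ be a random walk with step distribution $F$ and $S_0=0$, and let $S^*$ be an independent copy. Put
$$
\Gamma(k)=S_k,\qquad \Gamma(-k)=S_k^*,\qquad k\ge0 .
$$
Then $\hat\tau_n-\tau_n$ is distributed as the maximizer of $\Gamma$ over $-\tau_n<k<n-\tau_n$.

Almost surely, the values of $\Gamma$ are distinct and $\Gamma(k)\to-\infty$ as $|k|\to\infty$. Hence $\Gamma$ has a unique maximizer $\xi_\infty$ on $\mathbb Z$, which is also the maximizer over any window containing it. It follows that $\hat\tau_n-\tau_n$ converges in distribution to $\xi_\infty$ as $\tau_n\to\infty$ and $n-\tau_n\to\infty$. The distribution of $\xi_\infty$ is symmetric.

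Define
$$
M=\max_{m\ge0}S_m,\qquad p=P(M=0),\qquad g=1-p .
$$
The constant $g$ is written $\|G_+\|$ in FJK. Let $U_0=V_0=\delta_0$ be the unit mass at zero, and for $k\ge1$ let
$$
\begin{aligned}
U_k(dx)&=P(S_1>0,\ldots,S_k>0,\ S_k\in dx),\\
V_k(dx)&=P(S_1\le0,\ldots,S_k\le0,\ S_k\in dx).
\end{aligned}
$$
For $k\ge1$, the measure $U_k$ is carried by $(0,\infty)$, has a density, and has mass at least $P(X_1>0)^k>0$.

**Theorem 2.1.** *We have $0<p<1$, and*
$$
F^{*m}=\sum_{k=0}^m U_k*V_{m-k},\qquad P(M\in dx)=p\sum_{k\ge0}U_k(dx). \tag{2.1}
$$
*Moreover, $P(\xi_\infty=0)=p^2$ and*
$$
P(\xi_\infty=\pm k)=p\int_0^\infty P(M\le x)\,U_k(dx),\qquad k\ge1. \tag{2.2}
$$

*Proof.* Reversing the order of $X_1,\ldots,X_k$ gives
$$
P(S_k>S_j\text{ for all }0\le j<k,\ S_k\in dx)=U_k(dx).
$$
The maximum of $S_0,\ldots,S_m$ is first attained at $k$ exactly when $S_k$ exceeds all earlier values and $S_j-S_k\le0$ for $k<j\le m$. These two conditions involve disjoint sets of steps. Summing over $k$ gives the first identity in (2.1).

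The same splitting over an infinite horizon gives
$$
P(S\text{ first attains its maximum at }k,\ M\in dx)=p\,U_k(dx). \tag{2.3}
$$
Summing over $k$ gives the second identity in (2.1), which forces $p>0$. Also $g\ge P(X_1>0)>0$.

Let $M^*$ be the maximum of $S^*$. Up to null sets, $\xi_\infty=0$ means that $M=M^*=0$, and $\xi_\infty=k\ge1$ means that $S$ attains its maximum at $k$ and $M^*\le M$. Since $M^*$ is independent of $S$ and distributed as $M$, the remaining claims follow from (2.3) and symmetry. ∎

## 3. Asymptotic distribution of the mle for Gaussian sequences

### 3.1. The univariate case

For complex $z$, put
$$
q_k(z)=\int e^{-zx}\,U_k(dx),\qquad b_m(z)=E\{e^{-zS_m}I(S_m>0)\}.
$$
Completing the square for real $z$ and continuing analytically, we obtain
$$
b_m(z)=e^{m\eta^2z(z+1)/2}\,\bar\Phi\bigl(\eta\sqrt m\,(z+\tfrac12)\bigr),\qquad m\ge1, \tag{3.1}
$$
where $\bar\Phi(w)=\frac12\operatorname{erfc}(w/\sqrt2)$ is the standard normal tail, an entire function.

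Write $\rho=e^{-\eta^2/8}$. When $\operatorname{Re}z\ge0$, we have $|b_m(z)|\le\bar\Phi(\eta\sqrt m/2)\le\rho^m$, so the series
$$
B(z)=\sum_{m\ge1}\frac{b_m(z)}{m}
$$
converges geometrically. The corrected theorem is as follows.

**Theorem 3.1.** *For every $\eta>0$, we have $p=e^{-B(0)}$ and*
$$
P(\xi_\infty=k)=
\begin{cases}
\displaystyle\frac{p^2}{2\pi}\int_{-\infty}^{\infty}\frac{e^{B(1/2+it)}\,q_{|k|}(-\frac12-it)}{\frac12+it}\,dt, & k=\pm1,\pm2,\ldots,\\[3mm]
p^2,&k=0.
\end{cases} \tag{3.2}
$$
*The integral converges absolutely, and the functions $q_k$ are obtained from (3.1) by*
$$
q_0(z)=1,\qquad k\,q_k(z)=\sum_{m=1}^k b_m(z)\,q_{k-m}(z). \tag{3.3}
$$

In this notation, Theorem 3.1 of FJK asserts that $P(\xi_\infty=k)=\pi_k$, where
$$
\pi_0=p^2,\qquad \pi_k=p\,\{q_{|k|}(0)-g\,q_{|k|}(1)\},\quad k\ne0. \tag{3.4}
$$
Their $q_k$ and $\tilde q_k$ are our $q_k(0)$ and $q_k(1)$. Their values of $p$ and $\pi_0$ are correct. Every other value in (3.4) is too large.

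**Theorem 3.2.** *For every $\eta>0$ and every $k\ne0$,*
$$
P(\xi_\infty=k)<\pi_k .
$$
*The total error $\Delta=\sum_k|\pi_k-P(\xi_\infty=k)|=\sum_k\pi_k-1$ satisfies*
$$
\Delta=g\,\{1+p-2p\,e^{B(1)}\},\qquad 0<\Delta\le p\,g^2. \tag{3.5}
$$

### 3.2. The multivariate case

Suppose that $f_1$ and $f_2$ are the $N_d(\mu_1,\Sigma)$ and $N_d(\mu_2,\Sigma)$ densities, with $\Sigma$ positive definite and $\mu_1\ne\mu_2$. Set $\eta^2=(\mu_2-\mu_1)^{T}\Sigma^{-1}(\mu_2-\mu_1)$. Then
$$
\log\{f_2(Y)/f_1(Y)\}=(\mu_2-\mu_1)^T\Sigma^{-1}(Y-\mu_1)-\eta^2/2
$$
has distribution $N(-\eta^2/2,\eta^2)$ when $Y$ has density $f_1$. The same holds with the subscripts exchanged. Thus $\Gamma$ is the walk of Section 2, and both theorems apply with this value of $\eta$.

## 4. Performance of the published formula

By Theorem 3.2, formula (3.4) overstates the limiting coverage of every interval $\hat\tau_n\pm j$ with $j\ge1$. The overstatement increases to $\Delta$ as $j\to\infty$.

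Since $B(0)\to\infty$ as $\eta\to0$ and $B(0)\to0$ as $\eta\to\infty$, the bound $pg^2$ tends to zero at both extremes. Formula (3.4) is therefore a good approximation for very small and very large changes.

The following rounded values are an illustration and play no part in the proofs. At $\eta=1$, summing the series gives $p\approx0.5293$ and $B(1)\approx0.3379$. The $\pi_k$ then add to about $1.021$, and half their $\ell^1$ distance from the true distribution is $\Delta/2\approx0.0106$.

Table 1 of FJK reports this distance between (3.4) and simulated distributions of the mle. For $\eta=1$ and known parameters, its entries lie between $0.0104$ and $0.0113$, and they do not decrease as $n$ grows from 40 to 100. Those simulations agree with the error given by (3.5).

## 5. Discussion

The limiting distribution of the Gaussian change-point mle can be computed exactly from the normal distribution function, as FJK intended. Their formula, however, results from inserting an exponential approximation to the distribution of $M$ into (2.2), and it should be read as an upper bound. Formula (3.2) avoids this approximation by working with the Laplace transform of $M$, which comes from the same identity as the recursion (3.3).

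## Appendix A

### Proof of Theorem 3.1

One lemma supplies the transforms of both factors in (2.2).

**Lemma 1.** *Recursion (3.3) holds for all complex $z$, and $E(e^{-zM})=p\,e^{B(z)}$ for $\operatorname{Re}z\ge0$. In particular, $p=e^{-B(0)}$.*

*Proof.* Consider the signed measures $\nu$ on $\mathbb R$ with $\int e^{cx}|\nu|(dx)<\infty$ for all real $c$. They form a commutative algebra under convolution, with unit $\delta_0$, and this algebra contains $F$, $U_k$ and $V_k$. In formal power series over it, the first identity in (2.1) reads
$$
(\delta_0-sF)^{-1}=U(s)V(s),\qquad U(s)=\sum_{k\ge0}s^kU_k,\quad V(s)=\sum_{k\ge0}s^kV_k .
$$
Taking formal logarithms gives
$$
\sum_{m\ge1}\frac{s^m}{m}F^{*m}=\log U(s)+\log V(s).
$$
Each coefficient of $\log U(s)$ is a finite linear combination of convolutions of $U_1,U_2,\ldots$, so it is carried by $(0,\infty)$. Likewise, each coefficient of $\log V(s)$ is carried by $(-\infty,0]$. The coefficient of $s^m$ in $\log U(s)$ must therefore be the restriction of $F^{*m}/m$ to $(0,\infty)$.

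The map $\nu\mapsto\int e^{-zx}\nu(dx)$ is linear and turns convolutions into products. Applying it and exponentiating, we get
$$
\sum_{k\ge0}s^kq_k(z)=\exp\Bigl\{\sum_{m\ge1}\frac{s^m}{m}b_m(z)\Bigr\}. \tag{A.1}
$$
Differentiating in $s$ and comparing coefficients gives (3.3).

If $\operatorname{Re}z\ge0$, the right side of (A.1) is analytic in $|s|<1/\rho$, so we may put $s=1$. The second identity in (2.1) then gives
$$
E(e^{-zM})=p\sum_{k\ge0} q_k(z)=p\,e^{B(z)}.
$$
Taking $z=0$ determines $p$. ∎

The case $k=0$ of (3.2) is part of Theorem 2.1, so by symmetry it remains to treat $k\ge1$. Let $u_k$ be the density of $U_k$, and define
$$
v(x)=e^{-x/2}P(M\le x),\qquad w(x)=e^{x/2}u_k(x).
$$
Both functions vanish for $x<0$. Both belong to $L^1\cap L^2$, because $v(x)\le e^{-x/2}$ and $u_k$ is bounded by a normal density. With $z=\frac12+it$, Fubini's theorem and Lemma 1 give
$$
\int e^{-itx}v(x)\,dx=E\int_M^\infty e^{-zx}\,dx=\frac{p\,e^{B(z)}}{z},
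\qquad
\int e^{itx}w(x)\,dx=q_k(-z).
$$
By (2.2), $P(\xi_\infty=k)=p\int v(x)w(x)\,dx$. Parseval's identity turns this into (3.2). The integral converges absolutely because both transforms belong to $L^2$. ∎

### Remarks on computation

The series and the integral in Theorem 3.1 can both be truncated with explicit error bounds. For $\operatorname{Re}z\ge0$, stopping $B(z)$ after $N$ terms leaves an error of at most $\rho^{N+1}/\{(N+1)(1-\rho)\}$.

For the integral, let $\varphi_m$ be the $N(0,m\eta^2)$ density. The density of $S_m$ is $\rho^m e^{-x/2}\varphi_m(x)$, so
$$
b_m(-\tfrac12-it)=\rho^m\int_0^\infty e^{itx}\varphi_m(x)\,dx .
$$
The last integral has modulus at most $1/2$. Integration by parts also bounds it by $2\varphi_m(0)/|t|\le1/(\eta|t|)$. Induction in (3.3) now gives
$$
|q_k(-\tfrac12-it)|\le\rho^k\min\{1/2,\ 1/(\eta|t|)\},\qquad k\ge1 .
$$
Lemma 1 shows that $|p\,e^{B(1/2+it)}|\le1$. Restricting the integral in (3.2) to $|t|\le L$ therefore changes the result by at most $\rho^{|k|}/(\pi\eta L)$.

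## Appendix B

### Proof of Theorem 3.2

Write $\psi(x)=P(M>x)$, so that $\psi(0)=g$. Subtracting (2.2) from (3.4) gives
$$
\pi_k-P(\xi_\infty=k)=p\int_0^\infty\{\psi(x)-g\,e^{-x}\}\,U_{|k|}(dx),\qquad k\ne0. \tag{B.1}
$$
The next lemma determines the sign of the integrand.

**Lemma 2.** *For every $x>0$, we have $g\,e^{-x}<\psi(x)\le e^{-x}$.*

*Proof.* Let $Kh(x)=\int h(y)f(x-y)\,dy=E\,h(x-X_1)$. Since $E(e^{X_1})=1$, the operator $K$ fixes the function $e^{-x}$.

We first approximate $\psi$ from above. Let $W$ be a standard exponential variable independent of the walk, and put
$$
\psi_m(x)=P\{\max(S_0,\ldots,S_{m-1},S_m+W)>x\},\qquad \psi_0(x)=\min(1,e^{-x}).
$$
Each $\psi_m$ equals 1 on $(-\infty,0)$. Conditioning on $X_1$ gives $\psi_{m+1}=K\psi_m$ on $[0,\infty)$, and in the same way $\psi=K\psi$ there. Since $\psi_0(x)\le e^{-x}$ for all $x$, we have $\psi_1\le\psi_0$. By induction, $\psi_m$ decreases in $m$.

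Because $S_m\to-\infty$, the maximum defining $\psi_m$ almost surely equals $M$ for all large $m$. Hence $\psi_m\downarrow\psi$. This proves the upper bound, and it shows that $\psi_m(0)\ge g$ for all $m$.

The lower bound rests on the following claim.

*Let $h:\mathbb R\to[0,1]$ be measurable, with $h(y)=1$ for $y<0$, $h(y)\ge ge^{-y}$ for $y\ge0$, and $Kh(0)\ge g$. Then $Kh(x)>ge^{-x}$ for all $x>0$.*

To prove the claim, put $D(y)=h(y)-ge^{-y}$ and $a=\log g<0$. Then $D<0$ on $(-\infty,a)$ and $D\ge0$ on $[a,\infty)$. For fixed $x>0$, the ratio
$$
r(y)=\frac{f(x-y)}{f(-y)}=\exp\Bigl(\frac{xy}{\eta^2}-\frac x2-\frac{x^2}{2\eta^2}\Bigr)
$$
is positive and strictly increasing in $y$. Consequently
$$
KD(x)-r(a)\,KD(0)=\int D(y)\{r(y)-r(a)\}f(-y)\,dy>0,
$$
because the integrand is nonnegative everywhere and positive for $y<a$. Since $KD(0)=Kh(0)-g\ge0$, it follows that $Kh(x)-ge^{-x}=KD(x)>0$. This proves the claim.

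Now $\psi_0(x)\ge ge^{-x}$ on $[0,\infty)$, and $K\psi_m(0)=\psi_{m+1}(0)\ge g$ for every $m$. Applying the claim successively to $\psi_0,\psi_1,\ldots$ shows that $\psi_m(x)\ge ge^{-x}$ on $[0,\infty)$ for all $m$. The limit $\psi$ satisfies the same inequality, and $K\psi(0)=g$. A final application of the claim, with $h=\psi$, makes the inequality strict for $x>0$. ∎

For $k\ne0$, the measure $U_{|k|}$ has positive mass on $(0,\infty)$. Lemma 2 and (B.1) therefore give $P(\xi_\infty=k)<\pi_k$. In particular, $\Delta=\sum_k\pi_k-1>0$.

To evaluate $\Delta$, put $\lambda=E(e^{-M})$, which equals $p\,e^{B(1)}$ by Lemma 1. By (2.1),
$$
p\sum_{k\ge1}q_k(0)=g,\qquad p\sum_{k\ge1}q_k(1)=\lambda-p .
$$
Summing (3.4) over all integers yields
$$
\Delta=p^2+2g-2g(\lambda-p)-1=g(1+p-2\lambda),
$$
which is the identity in (3.5). Finally, $\psi(x)\le\min(g,e^{-x})$ for $x\ge0$, so
$$
1-\lambda=\int_0^\infty e^{-x}\psi(x)\,dx\le\int_0^1\min(g,u)\,du=g-\frac{g^2}{2}.
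$$
Hence $\Delta=g\{2(1-\lambda)-g\}\le g(g-g^2)=pg^2$. ∎
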